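# The Exact Order of the Guessing Moment with Compressed Side Information for Positive Sources at Nondegenerate Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An IID sequence of length $n$ is guessed with the help of a rate-$R$ description of a correlated sequence. The exponent $E$ of the least $\rho$-th moment of the number of guesses is known. We assume a positive joint PMF on finite alphabets and an active rate constraint, and we exclude a null set of parameters. With $\lambda=-\partial E/\partial R$, the moment is then $\Theta(n^{(\lambda-\rho)/2}e^{nE})$ when the guess must be exact. When distortion is allowed it is $\Theta(n^{(\lambda+\rho)/2}e^{nE})$, provided that the innermost maximization defining $E$ is nondegenerate. We verify this proviso for Hamming distortion below an explicit level, and for every distortion function when $\rho$ is small and $R$ is below the remote rate-distortion function.

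**Index Terms.** Guessing, prefactor, rate-distortion, side information.

## I. Introduction

The question studied here is to guessing what the redundancy problem is to lossy source coding [2]. There, the rate-distortion function gives the leading term of the description length, and one asks for the term of order $\log n$. Here, the leading term is the guessing exponent of Graczyk, Lapidoth, Merhav, and Pfister [1], and we ask which power of $n$ multiplies the exponential.

In the model of Massey [3] and Arıkan [4], candidates for an IID sequence $X^n$ are tried until one is correct. Arıkan determined the least $\rho$-th moment of the number of trials to within a factor of order $n^\rho$. Arıkan and Merhav [5] found its exponent when distortion is tolerated. In [1], the guesser is also given a rate-$R$ description of a correlated sequence $Y^n$. Theorem 1 of [1] states that the least moment is
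$$\mathsf M_n=e^{nE+o(n)},$$
with $E$ as in (1) below.

We determine $\mathsf M_n$ to within a constant factor. Assume that $P_{XY}$ is positive and that a higher rate would lower $E$, and let $\lambda=-\partial E/\partial R$. Outside a null set of parameters, the following hold.

1. If the guess must be exact, then $\mathsf M_n=\Theta(n^{(\lambda-\rho)/2}e^{nE})$.
2. If distortion is allowed and the nondegeneracy condition (N) of Section II holds, then $\mathsf M_n=\Theta(n^{(\lambda+\rho)/2}e^{nE})$.

Under these assumptions, the strength $\rho^{-1}\log\mathsf M_n$ of a password against an attacker with leaked correlated data is thus known to within a bounded number of nats.

Each factor has a point-to-point ancestor. The factor $n^{-\rho/2}$ comes from counting likely sequences, as in [6]. The factors $n^{\rho/2}$ and $n^{\lambda/2}$ come from the probability of a distortion ball, as in [2]. The main difficulty is to show that every scheme incurs the helper's and the guesser's factors together.

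Our converse changes measure to a source that adapts to the description and the past, an idea taken from [1]. It also uses tilted information, as in [7]. The new step is to split the channel from $Y$ to $X$ as $Y\to W\to X$ and to adapt only to the past of $W$. Given $W^n$, independent noise then remains on both sides, and local limit bounds apply to each.

Several neighboring problems have been studied. A helper who sees $X^n$ itself is treated in [8], and a few bits of help in [9]. Nonasymptotic bounds without a rate-limited helper appear in [10], [11], expansions for guessing with errors in [12], and tail exponents with uncompressed side information in [13]. Closest to our setting are two works on source coding with a helper. Wu and Joudeh [14] find exact exponents under logarithmic loss. Cao [15] obtains second-order rates for positive channels by combining posteriors given the past with a conditional normal approximation. Neither determines the power of $n$ in $\mathsf M_n$.

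## II. Problem Statement and Notation

All alphabets are finite and logarithms are natural. The pairs $(X_i,Y_i)$ are IID according to a positive PMF $P_{XY}$. We write $P(x|y)$ for $P_{X|Y}(x|y)$ and put $p_0=\min_{x,y}P(x|y)$.

A helper maps $Y^n$ to one of $\lfloor e^{nR}\rfloor$ messages, where $R>0$. The message determines a list of guesses in $\hat{\mathcal X}^n$, and $G$ is the position of the first successful one. For $\rho>0$, let $\mathsf M_n$ be the minimum of $\mathbb E[G^\rho]$ over helpers and lists. We consider two notions of success.

* **Lossy case** ($\beta=1$). A guess succeeds if $\sum_i d(X_i,\hat x_i)\le nD$. Here $d\ge0$ is finite and $D>D_0=\max_x\min_{\hat x}d(x,\hat x)$.
* **Exact case** ($\beta=-1$). Here $\hat{\mathcal X}=\mathcal X$, and a guess succeeds if it equals $X^n$. In the model of [1] this is the choice $d(x,\hat x)=D+\mathbb I(x\ne\hat x)$.

For a PMF $Q$ of $Y$ and a channel $V$ from $Y$ to a finite-valued $U$, let $I(Q,V)$ be the mutual information, and let $Q_U$ and $Q_{Y|u}$ be the induced marginal and posteriors. The exponent of [1] is
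$$E=\sup_Q\ \inf_{V:\,I(Q,V)\le R}\ \sup_{Q_{X|YU}}\Big(\rho\,\mathrm R(Q_{UX})-\mathrm D(Q_{XYU}\|P_{XY}V)\Big),\tag{1}$$
where $Q_{XYU}=QVQ_{X|YU}$. The term $\mathrm R(Q_{UX})$ is the conditional rate-distortion function of $X$ given $U$, which is $H(X|U)$ in the exact case. Let $E_\infty\ge0$ be the value of (1) without the constraint on $V$.

To state our result we need a dual form of (1). For $s\ge0$ and a PMF $q$ on $\hat{\mathcal X}$, define
$$k_s(x,\hat x)=e^{-s(d(x,\hat x)-D)},\qquad v_{s,q}(x)=\sum_{\hat x}q(\hat x)k_s(x,\hat x),\qquad j_{s,q}=-\log v_{s,q},$$
$$\varphi_{s,q}(y)=\log\sum_xP(x|y)e^{\rho j_{s,q}(x)},\qquad T_{s,q}(x|y)=P(x|y)e^{\rho j_{s,q}(x)-\varphi_{s,q}(y)},$$
$$\psi_s(p)=\min_q\mathbb E_p[\varphi_{s,q}(Y)],\qquad \Psi_{Q,V}(s)=\sum_uQ_U(u)\,\psi_s(Q_{Y|u}).$$
We have $\psi_0=0$, and a uniform $q$ shows that $\psi_s\le\rho(\log|\hat{\mathcal X}|-s(D-D_0))$. Hence only $s\le\bar s=\log|\hat{\mathcal X}|/(D-D_0)$ matters.

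In the exact case the variable $s$ is dropped throughout. We then put $k(x,\hat x)=\mathbb I(x=\hat x)$ and restrict $q$ to $q\ge p_0$. The proof of Lemma 1 shows that this restriction does not change $\psi$.

The usual dual formula [16] reads
$$\mathrm R(Q_{UX})=\max_{0\le s\le\bar s}\ \min_{(q_u)}\mathbb E[j_{s,q_U}(X)].\tag{2}$$
Insert it in (1) and, for fixed $s$, apply the minimax theorem to $Q_{X|YU}$ and $(q_u)$. The innermost supremum becomes $\max_s\Psi_{Q,V}(s)-\mathrm D(Q\|P_Y)$. Thus
$$E=\sup_Qg(Q),\qquad g(Q)=\inf_{V:\,I(Q,V)\le R}\max_s\Psi_{Q,V}(s)-\mathrm D(Q\|P_Y).\tag{3}$$
For $\lambda'\ge0$ define
$$\mathcal L(Q,\lambda',s)=\min_V\Big(\Psi_{Q,V}(s)+\lambda'\big(I(Q,V)-R\big)\Big)-\mathrm D(Q\|P_Y).\tag{4}$$
By Carathéodory's theorem, $|\mathcal U|\le|\mathcal Y|$ suffices in (4). The function $\mathcal L$ is continuous, vanishes at $(P_Y,0,0)$ in the lossy case, and is negative for large $\lambda'$ or $s$. It therefore has a maximum $E^\circ$, and $0\le E^\circ\le E$.

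The parameters are $(\rho,R,D)$, or $(\rho,R)$ in the exact case. We call a parameter point **smooth** if $E$ is differentiable in $R$ there, and if $E^\circ$ and some choice of maximizer $(Q^*,\lambda^*,s^*)$ are $C^2$ functions of the parameters near it.

In the lossy case we also ask that the innermost maximum in (3) be nondegenerate.

**(N)** There is $\kappa>0$ such that, whenever $g(Q)\ge E-\kappa$, the infimum in (3) is attained by a $V$ with $|\mathcal U|\le1/\kappa$ for which some $s'\in[0,\bar s]$ satisfies
$$\Psi_{Q,V}(s)\le\Psi_{Q,V}(s')-\kappa(s-s')^2,\qquad 0\le s\le\bar s.$$

**Theorem 1.** *Let $P_{XY}$ be positive. Lebesgue-almost every parameter point is smooth. Consider a smooth point with $E>E_\infty$, and in the lossy case assume (N). Then $\lambda=-\partial E/\partial R$ is positive, and there are $c,C>0$ such that for all $n$*
$$c\,n^{(\lambda+\beta\rho)/2}e^{nE}\ \le\ \mathsf M_n\ \le\ C\,n^{(\lambda+\beta\rho)/2}e^{nE}.\tag{5}$$

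The two bounds are proved in Sections III and IV. The first assertion and the next remark are proved in Appendix B.

**Remark 1.** Condition (N) holds in each of the following cases.

(a) The distortion is Hamming distortion and $0<D<(|\mathcal X|-1)p_0$.

(b) The distortion function is arbitrary, $R$ is below the remote rate-distortion function in the sense that
$$\min\{\mathbb E\,d(X,\hat X):\ X\to Y\to\hat X,\ I(Y;\hat X)\le R\}>D,$$
and $\rho$ is below a positive threshold, which is locally uniform in $(R,D)$.

We do not determine the order at nonsmooth points, when (N) fails, or when $E=E_\infty$.

**Remark 2.** Let $Y$ be a uniform bit and $X$ its output through a binary symmetric channel with crossover probability $p_0\in(0,1/2)$. Take $\rho=1$ and any $R\in(0,\log2)$. With $\alpha=1-2p_0$ and $h$ the binary entropy, define $\theta,\tau\in(0,1)$ by
$$R=i(\theta):=\log2-h\Big(\frac{1-\theta}2\Big),\qquad \frac{\theta}{\alpha\tau}=1+\frac{2(1-\alpha^2)}{\alpha^2(1-\tau^2)}.$$
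Then (5) holds in the exact case with
$$E=\log\frac{2\sqrt{1-\alpha^2\tau^2}}{1-\tau^2}-\theta\operatorname{artanh}(\alpha\tau),\qquad\lambda=\frac{\operatorname{artanh}(\alpha\tau)}{\operatorname{artanh}\theta}.$$
It also holds for Hamming distortion with $0<D<p_0$, with the same $\lambda$ and with $E$ lowered by $h(D)$.

*Proof of Remark 2.* Write $\psi(\theta)$ for $\psi(p)$ at $p=(\frac{1+\theta}2,\frac{1-\theta}2)$. In the exact case $E=E^\circ$ by Lagrange duality. The function $\mathcal L$ is symmetric in $Q$, and it is concave in $Q$ by (8) below. So $Q^*$ is uniform and
$$\mathcal L(Q^*,\lambda')=\min_{0\le\theta\le1}\big(\psi(\theta)+\lambda'i(\theta)\big)-\lambda'R.$$
At $\rho=1$, minimizing over $q=(\frac{1+\tau}2,\frac{1-\tau}2)$ gives the stated relation between $\theta$ and $\tau$. The expressions stated for $E$ and $\lambda$ are $\psi(\theta)$ and $-\psi'(\theta)/i'(\theta)$.

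The latter ratio has a negative derivative. Indeed, $\theta/(\alpha\tau)$ exceeds one and increases, and $t\mapsto\log\operatorname{artanh}e^t$ is increasing and convex. The minimum over $\theta$ is therefore unique and has a positive second derivative. The implicit function theorem gives smoothness, and $\lambda>0$ gives $E>E_\infty$. The lossy statement follows from the proof of Remark 1(a). ∎

**Remark 3.** Positivity of $P_{XY}$ cannot simply be dropped.

*Proof of Remark 3.* Let $X=Y$ be a uniform bit, with Hamming distortion, $0<D<1/2$, and $R<\log2-h(D)$. Then $E=\rho(\log2-h(D)-R)$ and $\lambda=\rho$. A uniformly random guess succeeds with probability of order $n^{-1/2}e^{-n(\log 2-h(D))}$. Let the helper send the position of the first success in a random list, modulo $\lfloor e^{nR}\rfloor$. This gives $\mathsf M_n=O(n^{\rho/2}e^{nE})$, which is below (5). ∎

From now on $n$ is large. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, on sequences, or on the scheme. We write $\operatorname{osc}f=\max f-\min f$, and note that $\operatorname{osc}\varphi_{s,q}\le\rho\operatorname{osc}j_{s,q}$. For $s\le\bar s$, the functions $j,\varphi$ and their first two derivatives in $(s,q)$ are bounded, and $T\ge c$.

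Both parts of the proof use the following optimality conditions. Part (a) is the inequality of Barron and Cover [17].

**Lemma 1.**

(a) *Let $b$ minimize $\mathbb E_Q[-\log b]$ over a compact convex set of positive vectors. For every $\tilde b$ in the set and every PMF $\hat Q$,*
$$\mathbb E_Q[\tilde b/b]\le1,\qquad \mathbb E_{\hat Q}[-\log b]\le\mathbb E_{\hat Q}[-\log\tilde b]+\mathrm D(\hat Q\|Q).$$

(b) *Let $q$ attain $\psi_s(p)$, and let $\mu=\sum_yp(y)T_{s,q}(\cdot|y)$. For all $\tilde q$,*
$$\mathbb E_p[\varphi_{s,\tilde q}]-\psi_s(p)\ge\rho\,\mathbb E_\mu[j_{s,\tilde q}-j_{s,q}]\ge c\|j_{s,\tilde q}-j_{s,q}\|^2.\tag{6}$$
*Moreover, for every slope $t$, each minimizer $\tilde q$ of $\mathbb E_\mu[j_{t,\tilde q}]$ satisfies*
$$\mathbb E_\mu\big[e^{j_{t,\tilde q}(X)}k_t(X,\hat x)\big]\le1\quad\text{for all }\hat x,\text{ with equality if }\tilde q(\hat x)>0.\tag{7}$$

(c) *For $\lambda'>0$, with $b$ ranging over the convex hull of the vectors $e^{-\varphi_{s,q}/\lambda'}$,*
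$$\mathcal L(Q,\lambda',s)=\min_b\mathbb E_Q[-\lambda'\log b]-\lambda'R-\mathrm D(Q\|P_Y).\tag{8}$$
*Suppose that $V$ attains (4) and $q_u$ attains $\psi_s(Q_{Y|u})$. Then $b=\sum_uQ_U(u)e^{-\varphi_{s,q_u}/\lambda'}$ attains (8), and*
$$V(u|y)=Q_U(u)e^{-\varphi_{s,q_u}(y)/\lambda'}/b(y)\quad\text{whenever }Q(y)>0.\tag{9}$$

(d) *If $(Q^*,\lambda^*,s^*)$ maximizes $\mathcal L$ and $\lambda^*>0$, then $Q^*$ is positive. For every $q$,*
$$\mathbb E_{Q^*}[e^{-\ell_q/\lambda^*}]\le1,\quad\text{where }\ \ell_q=\varphi_{s^*,q}+\log(P_Y/Q^*)-E^\circ-\lambda^*R.\tag{10}$$

*Proof.* (a) Differentiate along the segment from $b$ to $\tilde b$, and then use Jensen's inequality.

(b) The convex functions $\mathbb E_p[\varphi_{s,\cdot}]$ and $\rho\,\mathbb E_\mu[j_{s,\cdot}]$ have the same gradient at $q$, so $q$ minimizes both. The first inequality in (6) is Jensen's. The second follows from strong convexity of $v\mapsto\mathbb E_\mu[-\log v]$. The inequality in (7) is (a), and averaging it over $\tilde q$ gives the equality.

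In the exact case, apply this argument to the unrestricted minimizer. It gives $q=\mu$. At a letter $x$ minimizing $q$ we have $T_q(x|y)\ge P(x|y)$, so $q\ge p_0$.

(c) Given $b=\sum_u\pi(u)e^{-\varphi_{s,q_u}/\lambda'}$, the channel $V_b(u|y)=\pi(u)e^{-\varphi_{s,q_u}(y)/\lambda'}/b(y)$ has $\Psi+\lambda'I\le\mathbb E_Q[-\lambda'\log b]$. Conversely, given $V$, take $\pi=Q_U$ and the minimizing $q_u$. Then $\Psi+\lambda'I=\mathbb E_Q[-\lambda'\log b]+\lambda'\mathrm D(QV\|QV_b)$. All the claims follow.

(d) The objective in (8) is concave in $Q$ and convex in $b$, so $Q^*$ belongs to a saddle point $(Q^*,b)$. Maximizing over $Q$ gives $Q^*=P_Yb^{-\lambda^*}e^{-E^\circ-\lambda^*R}$. Now (10) is the first inequality in (a). ∎

## III. Achievability

This section proves the upper bound in (5). Shrink $\kappa$ so that $\kappa<E-E_\infty$. Call $Q$ *dominant* if $g(Q)\ge E-\kappa$, and fix $V$ and $s'$ for it as in (N). In the exact case, Carathéodory's theorem supplies a minimizing $V$ with $|\mathcal U|\le|\mathcal Y|+1$. Letters with $Q_U(u)=0$ are discarded.

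**Lemma 2.** *We have $E^\circ=E$, $\lambda^*=\lambda>0$, and $s^*>0$. For each dominant $Q$ we have $I(Q,V)=R$, and there is $\lambda'\in[c,C]$ such that $V$ attains (4) at $(Q,\lambda',s')$ and*
$$\mathcal L(\hat Q,\lambda',s')\le E-c\|\hat Q-Q^*\|^2-c(\lambda'-\lambda)^2\quad\text{for all }\hat Q.\tag{11}$$

*Proof.* Time-share $V$ with a feasible $\tilde V$ of weight $\epsilon$, and let $s_\epsilon$ maximize the resulting $\Psi$. Optimality of $V$ forces $\Psi_{Q,\tilde V}(s_\epsilon)\ge\Psi_{Q,V}(s')$. By (N), $s_\epsilon\to s'$ as $\epsilon\to0$. Hence $V$ attains $\delta(R)$, where
$$\delta(r)=\min_{\tilde V:\,I(Q,\tilde V)\le r}\Psi_{Q,\tilde V}(s').$$
The function $\delta$ is bounded, convex, and nonincreasing. Let $-\lambda'$ be a subgradient at $R$. Then $\lambda'R\le\delta(0)-\delta(R)\le C$, and
$$\lambda'\log|\mathcal Y|\ge\delta(R)-\delta(\log|\mathcal Y|)\ge E-\kappa-E_\infty>0.$$
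It follows that $I(Q,V)=R$, that $V$ attains (4), and that $\mathcal L(Q,\lambda',s')=g(Q)$. Thus $E^\circ=E$.

Since $\mathcal L\le E_\infty$ when $\lambda'=0$ or $s=0$, both $\lambda^*$ and $s^*$ are positive. As a function of the rate, $\mathcal L(Q^*,\lambda^*,s^*)$ is affine with slope $-\lambda^*$ and touches $E$ from below. So $\lambda^*=\lambda$. For the same reason, the gradient of $E^\circ$ in $(R,D)$ is $(-\lambda,-\rho s^*)$.

Put $\eta=(\lambda',s')$ and $\eta^*=(\lambda,s^*)$. Shifting $(R,D)$ by a small $r=(r_1,r_2)$ and using smoothness gives
$$\mathcal L(\hat Q,\eta)-\lambda'r_1-\rho s'r_2\le E-\lambda r_1-\rho s^*r_2+C\|r\|^2.$$
The choice $r=-c(\eta-\eta^*)$ yields
$$\mathcal L(\hat Q,\eta)\le E-c\|\eta-\eta^*\|^2.\tag{12}$$

By (8), $\mathcal L(\hat Q,\eta)+\mathrm D(\hat Q\|P_Y)$ is a minimum of functions that are affine in $\hat Q$. Their second derivatives in $(\hat Q,\eta)$ are uniformly bounded for $\eta\in[c,C]\times[0,\bar s]$. Since relative entropy is strongly convex, the function
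$$\mathcal L(\hat Q,\eta)+c\|\hat Q-Q^*\|^2-C\|\eta-\eta^*\|^2$$
is concave. Its directional derivatives at $(Q^*,\eta^*)$ are nonpositive, so it is at most $E$. A convex combination of this bound and (12) gives (11). ∎

We shall need three tools.

*Rounding.* For a type $\hat Q$ on an alphabet $\mathcal A$, put $z_a=\lceil(n\hat Q(a))^{1/2}\rceil$, and let $Q^z(a)$ be proportional to $z_a^2$. From $\log t\le t-1$ and Pinsker's inequality,
$$n\mathrm D(\hat Q\|Q^z)\le\sum_{a:\,z_a>0}\frac{(z_a^2-n\hat Q(a))^2}{z_a^2}\le4|\mathcal A|,\qquad\|\hat Q-Q^z\|\le\frac C{\sqrt n}.\tag{13}$$

*Random guesses*, as in [18], [19]. If independent guesses each succeed with probability $p$, then $\mathbb E[G^\rho]\le Cp^{-\rho}$. Repeated guesses are skipped. Some realization of a random scheme is at least as good as the average.

*Type covering* [1, Lemma 1 and Corollary 1]. Fix $\epsilon>0$ and a bound on $|\mathcal U|$. For every joint type $QV$, some set of at most $e^{n(I(Q,V)+\epsilon)}$ codewords contains a partner of that joint type for each $y^n$ of type $Q$. Given $u^n$, all $x^n$ of joint type $\hat Q_{UX}$ can be guessed with $e^{n(\mathrm R(\hat Q_{UX})+\epsilon/2)}$ guesses. Mixing over types gives a PMF $\pi_0(\cdot|u^n)$ whose success probability is at least $e^{-n(\mathrm R(\hat Q_{UX})+\epsilon)}$ for every $x^n$. For $\pi_0$ we take $\epsilon=\kappa/(8\rho)$.

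We first construct the guesser. Fix a dominant $Q$. Write $j_{s,u},\varphi_{s,u},T_{s,u}$ for the functions associated with a minimizer in $\psi_s(Q_{Y|u})$. By (6), they do not depend on which minimizer is chosen. Let $N(\cdot)$ count occurrences. Call $(y^n,u^n)$ *balanced* if
$$|N(y,u)-nQ(y)V(u|y)|\le C_0\sqrt{nQ_U(u)}\quad\text{for all }y,u,$$
where the constant $C_0$ is chosen in the helper's construction below. Since $N(u)$ is an integer, balance implies $N(u)\le CnQ_U(u)$.

**Lemma 3.** *There is a random guessing strategy, depending only on $Q$ and $u^n$, such that for every balanced pair*
$$\mathbb E[G^\rho\mid Y^n=y^n]\le Cn^{\beta\rho/2}\exp\Big(\sum_i\varphi_{s',u_i}(y_i)\Big)+Ce^{3nE/4}.$$

*Proof.* Let $J_s(x^n)=\sum_ij_{s,u_i}(x_i)$.

*Exact case.* Jensen's inequality gives $-\lambda'\log b\le\sum_uQ_U(u)\varphi_u$. Together with (9) and $I(Q,V)=R$, this gives $\lambda'R\le\sum_uQ_U(u)\operatorname{osc}\varphi_u$. Hence $\sum_i\operatorname{osc}j_{u_i}\ge cn$.

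Guess in increasing order of $J$. Apply Lemma 4 of Appendix A to the product PMF $e^{-J}$. At most $Ce^t/\sqrt n$ sequences have $J\in(t-1,t]$. Thus $G\le Ce^{J(x^n)}/\sqrt n$, and the claim follows by taking the $\rho$-th moment.

*Lossy case.* Consider each rounding $z$ of a type on $\mathcal U\times\mathcal X$ with $\mathrm R(Q^z)>0$. Take a saddle point $(s_z,q^z)$ of (2) at $Q^z$. Positivity of the value implies $0<s_z<\bar s$. Put
$$z^0(u,x)=\Big(n\sum_yQ(y)V(u|y)T_{s',u}(x|y)\Big)^{1/2}\ge c\sqrt{nQ_U(u)}.$$
Draw the guesses from a mixture that gives $\prod_iq^z_{u_i}$ the weight $c(1+\|z-z^0\|)^{-|\mathcal U||\mathcal X|-1}$. The remaining weight, at least $1/2$, goes to $\pi_0$.

Sequences $x^n$ with $\rho\mathrm R(\hat Q_{UX})\le E/2$ contribute at most $Ce^{3nE/4}$, because of $\pi_0$. For any other $x^n$, let $z$ be the rounding of $\hat Q_{UX}$ and let $s=s_z$. By (2) and (13),
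$$t:=\sum_ij_{s,q^z_{u_i}}(x_i)=n\mathrm R(Q^z)+O(\sqrt n)\ge cn.$$
Let $\pi_i=q^z_{u_i}$ and $\nu_i\propto\pi_i\,k_s(x_i,\cdot)$. Then $\log(\nu/\pi)=t-sS$, where $S=\sum_id(x_i,\hat x_i)-nD$. Stationarity in $s$ at the saddle point and (13) give $\mathbb E_\nu S=O(\sqrt n)$. By Lemma 5 of Appendix A, $\pi[S\le0]\ge ce^{-t}/\sqrt n$. By Lemma 1(a) and (13), $t\le J_s(x^n)+C$. Therefore
$$\mathbb E[G^\rho\mid x^n]\le Cn^{\rho/2}(1+\|z-z^0\|)^C\sup_{s\le\bar s}e^{\rho J_s(x^n)}.\tag{14}$$

To control the supremum, put $\Gamma=\Psi_{Q,V}(s')-\Psi_{Q,V}(s)$ and $\epsilon_u=\|j_{s,u}-j_{s',u}\|$. We claim that
$$\sum_uQ_U(u)\epsilon_u^2\le C\Gamma.\tag{15}$$
Let $f(s,q)=\mathbb E_{QV}[\varphi_{s,q_U}(Y)]$. By Danskin's theorem [20], a directional derivative of $\min_qf$ is the least directional derivative among the minimizers. So some minimizer $q'$ at $s'$ has $(s-s')\partial_sf(s',q')\le0$. Consequently,
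$$f(s,q')-\Psi_{Q,V}(s)\le\Gamma+C(s-s')^2.$$
Now (15) follows from (6), from $\|j_{s,q'_u}-j_{s',u}\|\le C|s-s'|$, and from $\Gamma\ge\kappa(s-s')^2$.

Write
$$\rho(J_s-J_{s'})=\sum_i(\varphi_{s,u_i}-\varphi_{s',u_i})(y_i)+L_s,\qquad L_s=\sum_i\log\frac{T_{s,u_i}(x_i|y_i)}{T_{s',u_i}(x_i|y_i)}.$$
By balance and (15), the first sum is at most $-n\Gamma+C\sqrt{n\Gamma}$. Let $\hat T$ be the conditional type of $x^n$ given $(y^n,u^n)$, and put
$$Z=\sum_{y,u}N(y,u)\,\mathrm D\big(\hat T(\cdot|y,u)\,\|\,T_{s',u}(\cdot|y)\big).$$
The conditional type maximizes the likelihood, so $L_s\le Z$. Each summand of $L_s$ has nonpositive mean under $T_{s'}$ and modulus at most $2\rho\epsilon_{u_i}$. Pinsker's inequality, Cauchy–Schwarz, and (15) therefore also give $L_s\le C\sqrt{n\Gamma Z}$. Combining the two bounds with weights $1-\theta$ and $\theta$ gives
$$L_s\le(1-\theta+C\theta^2)Z+n\Gamma/2.$$
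For a small fixed $\theta$ we obtain
$$\sup_{s\le\bar s}\rho(J_s-J_{s'})\le C+(1-c)Z.\tag{16}$$

Balance and Pinsker's inequality also give $|N(u,x)-z^0(u,x)^2|\le C\sqrt{nQ_U(u)}(1+\sqrt Z)$. Hence $\|z-z^0\|\le C(1+\sqrt Z)$. Average (14) over $x^n$, changing measure from $\prod_iP(x_i|y_i)$ to $\prod_iT_{s',u_i}(x_i|y_i)$. By (16), the result is at most
$$Cn^{\rho/2}\exp\Big(\sum_i\varphi_{s',u_i}(y_i)\Big)\,\mathbb E_{T_{s'}}\big[e^{(1-c)Z}\big].$$
Agrawal [21] showed that the type $\hat p$ of $N$ IID draws from a PMF $p$ on $k$ letters satisfies $\mathbb E\,e^{tN\mathrm D(\hat p\|p)}\le(1-t)^{-(k-1)}$ for $0\le t<1$. Applied to each pair $(y,u)$, this bounds the last expectation by a constant. ∎

*Proof of the upper bound.* We may use $Ce^{nR}$ messages. Merging a bounded number of messages and interlacing their lists changes the moment by only a constant factor. Let $\hat Q$ be the type of $y^n$, let $z$ be its rounding, and put $Q=Q^z$.

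Suppose first that $Q$ is not dominant. Some feasible $V$ has $\max_s\Psi_{Q,V}(s)-\mathrm D(Q\|P_Y)<E-\kappa$. Merge letters whose posteriors lie in the same small cube, and then time-share with a constant $U$ of small weight. This makes $|\mathcal U|\le C$ and $I(Q,V)\le R-c$. It raises $\Psi$ by at most $\kappa/4$, because $\psi_s(p)$ is Lipschitz in $p$.

Approximate $\hat QV$ by a joint type, describe $y^n$ by type covering, and guess from $\pi_0$. Summing over the conditional types of $x^n$ produces the innermost supremum in (1). All such $y^n$ together therefore contribute at most $e^{n(E-\kappa/2)}$ to the moment, and they use $o(e^{nR})$ messages.

For each $z$ with dominant $Q=Q^z$, put
$$w_z=\big(1+\|z-\sqrt{nQ^*}\|\big)^{-|\mathcal Y|-1},$$
and draw $\lceil w_ze^{nR}\rceil$ codewords independently from $Q_U^{\times n}$. The total number of codewords is at most $Ce^{nR}$. Among the codewords of this codebook that are balanced with $y^n$, the helper names one that maximizes
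$$\Lambda=\sum_i\log\frac{V(u_i|y_i)}{Q_U(u_i)}.$$
If there is none, it names any codeword. The guesser uses Lemma 3.

Apply Lemma 5 with $\pi_i=Q_U$, $\nu_i=V(\cdot|y_i)$, and
$$\Xi=\Big(\frac{N(y,u)-n\hat Q(y)V(u|y)}{\sqrt{nQ_U(u)}}\Big)_{y,u}.$$
By (9), the ratios $\nu_i/\pi_i$ lie in $[c,C]$, so $\mathbb E_\nu\|\Xi\|^2\le C$. By (13), $\mathbb E_\nu\Lambda=nR+O(\sqrt n)$, and the bound on $\|\Xi\|$ in Lemma 5 implies balance for a suitable $C_0$.

Put $t_0=\log(w_ze^{nR}/\sqrt n)$. For $0\le\gamma\le2\log n$, the probability that no balanced codeword has $\Lambda\ge t_0-\gamma$ is thus at most $\exp(-ce^\gamma)$. Failure at $\gamma=2\log n$ contributes $o(1)$, since $G\le|\hat{\mathcal X}|^n$. On the complement of that event, $e^{-\lambda'\Lambda}$ has expectation at most $Ce^{-\lambda't_0}$.

By (9), Lemma 1(a), (8), and (13),
$$\sum_i\varphi_{s',u_i}(y_i)=n\mathbb E_{\hat Q}[-\lambda'\log b]-\lambda'\Lambda\le n\mathcal L(\hat Q,\lambda',s')+n\mathrm D(\hat Q\|P_Y)+\lambda'(nR-\Lambda)+C.$$
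Let $\mathcal T$ be the type class of $\hat Q$. Apart from the term $Ce^{3nE/4}$, its contribution to the moment is at most
$$C\,\hat Q^{\times n}(\mathcal T)\,n^{(\lambda'+\beta\rho)/2}\,w_z^{-\lambda'}\,e^{n\mathcal L(\hat Q,\lambda',s')}.$$
We have $w_z^{-\lambda'}\le C(1+\sqrt n\|\hat Q-Q^*\|)^C$ and $n^{(\lambda'-\lambda)/2}e^{-cn(\lambda'-\lambda)^2}\le C$. By (11), the contribution is at most
$$Cn^{(\lambda+\beta\rho)/2}e^{nE}\cdot\hat Q^{\times n}(\mathcal T)\,e^{-cn\|\hat Q-Q^*\|^2}.$$
Near the positive PMF $Q^*$, Stirling's formula gives $\hat Q^{\times n}(\mathcal T)\le Cn^{-(|\mathcal Y|-1)/2}$. The remaining types contribute exponentially less. The second factor therefore has a bounded sum over types. ∎

## IV. Converse

This section proves the lower bound in (5). Take an optimal scheme for each $n$, with message $M=f_n(Y^n)$. Write $Q=Q^*$ and $s=s^*$.

*Proof.* Split the channel by putting $\epsilon=p_0/2$ and, for $w\in\mathcal X$,
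$$P_{X|W}(x|w)=(1-\epsilon)\mathbb I(x=w)+\frac\epsilon{|\mathcal X|},\qquad P_{W|Y}(w|y)=\frac{P(w|y)-\epsilon/|\mathcal X|}{1-\epsilon}.$$
Both channels are positive, and their cascade is $P_{X|Y}$.

We define a law $\mathbb Q$ recursively. Draw $Y^n$ IID according to $Q$. Let $p_i$ be the conditional PMF of $Y_i$ given $(M,W^{i-1})$, and let $q_i$ attain $\psi_s(p_i)$. With $j_i=j_{s,q_i}$ and $\varphi_i=\varphi_{s,q_i}$, draw $(W_i,X_i)$ according to the bracketed kernel in
$$\mathbb Q(y^n,w^n,x^n)=\prod_iQ(y_i)\Big[P_{W|Y}(w_i|y_i)e^{-\varphi_i(y_i)}\,P_{X|W}(x_i|w_i)e^{\rho j_i(x_i)}\Big].\tag{17}$$
Here $j_i$ and $\varphi_i$ depend only on $(m,w^{i-1})$. The factorization has two consequences.

* Given $(M,W^{i-1})$, the sequences $X^{i-1}$ and $Y^n$ are independent. The conditional PMF of $X_i$ given $(M,W^{i-1},X^{i-1})$ is therefore $\mu_i=\sum_yp_i(y)T_{s,q_i}(\cdot|y)$.
* Given $(M,W^n)$, the $X_i$ are independent, with PMFs bounded below.

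We write $O_P(1)$ for a sequence of random variables that is tight under $\mathbb Q$.

We shall also examine the scheme at two nearby moment orders. For $\sigma\in\{-1,0,1\}$ let $\rho_\sigma=\rho+\sigma/\sqrt n$. Let $E_\sigma$ and $(Q_\sigma,\lambda_\sigma,s_\sigma)$ be $E^\circ$ and its smooth maximizer at $\rho_\sigma$. Let $q_i^\sigma$ minimize $\mathbb E_{\mu_i}[j_{s_\sigma,q}]$, with $q_i^0=q_i$, as (6) permits. Form $j_i^\sigma$ and $\varphi_i^\sigma$ from $(\rho_\sigma,s_\sigma,q_i^\sigma)$. We claim that
$$\|j_i^\sigma-j_i\|\le C/\sqrt n.\tag{18}$$

In the exact case $j_i^\sigma=j_i$. In the lossy case we use Hoffman's bound [22]. It states that the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual, where the constant depends only on the coefficient matrix. It provides a PMF $q$ with $v_{s,q}=v_{s,q_i}$ and $\|q-q_i^\sigma\|\le Cr$, where $r=\|j_{s,q_i^\sigma}-j_i\|$. Put $F_t(\cdot)=\mathbb E_{\mu_i}[j_{t,\cdot}]$. By (6) and the optimality of $q_i^\sigma$,
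$$cr^2\le F_s(q_i^\sigma)-F_s(q)\le(F_s-F_{s_\sigma})(q_i^\sigma)-(F_s-F_{s_\sigma})(q)\le C|s-s_\sigma|\,r.$$
Since $|s-s_\sigma|\le C/\sqrt n$, this proves (18).

Define $J_\sigma=\sum_ij_i^\sigma(X_i)$ and $\Phi_\sigma=\sum_i\varphi_i^\sigma(Y_i)$, and define $A_\sigma$ by
$$\Phi_\sigma=nE_\sigma+\sum_i\log\frac{Q_\sigma(Y_i)}{P_Y(Y_i)}+\lambda_\sigma\Big(A_\sigma+\frac12\log n\Big).\tag{19}$$
The index $\sigma=0$ is omitted. With $B=\log G-J-\frac\beta2\log n$, changing measure to (17) gives
$$\mathsf M_n=n^{(\lambda+\beta\rho)/2}e^{nE}\,\mathbb E_{\mathbb Q}\big[e^{\lambda A+\rho B}\big].\tag{20}$$
It therefore suffices to show that $\lambda A+\rho B\ge-O_P(1)$.

*Step 1: the helper's loss.* We show that
$$A_\sigma\ge-O_P(1).\tag{21}$$
Obtain $\mathbb Q_\sigma$ from (17) by replacing each $Q(y_i)$ with $Q_\sigma(y_i)$ and keeping the kernels. Obtain $\mathbb Q_{\sigma,m}$ from $\mathbb Q_\sigma$ by always feeding the kernels the message $m$. These two laws agree on $\{f_n(Y^n)=m\}$.

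Let $\ell_i$ be the function in (10) for $\rho_\sigma$ and $q_i^\sigma$. By (19),
$$L:=\sum_i\ell_i(Y_i)/\lambda_\sigma=A_\sigma+\tfrac12\log n-nR.$$
Under $\mathbb Q_{\sigma,m}$, each $Y_i$ is independent of the past. So (10) shows that the measure $e^{-L}\mathbb Q_{\sigma,m}$ has mass at most one. Under this measure, the $Y_i$ are independent given $W^n$, with PMFs bounded below.

By (10), $\max_y\ell_i(y)\ge0$. Every $w^n$ compatible with $L\le-nR/2$ therefore has $\sum_i\operatorname{osc}\ell_i\ge cn$. By Lemma 4, each unit interval of values of $L$ below $-nR/2$ has mass at most $C/\sqrt n$ under $e^{-L}\mathbb Q_{\sigma,m}$. Hence
$$\mathbb Q_{\sigma,m}[L\le t]\le Ce^t/\sqrt n\qquad\text{for }t\le-nR/2.$$
Summing over the at most $e^{nR}$ messages gives $\mathbb Q_\sigma[A_\sigma\le-\gamma]\le Ce^{-\gamma}$ for $\gamma\ge0$. Finally, $\|Q_\sigma-Q\|\le C/\sqrt n$, so Cauchy–Schwarz gives
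$$\mathbb Q[\,\cdot\,]^2\le\Big(\sum_y\frac{Q(y)^2}{Q_\sigma(y)}\Big)^n\mathbb Q_\sigma[\,\cdot\,]\le C\,\mathbb Q_\sigma[\,\cdot\,].$$
This proves (21).

*Step 2: a typical event.* Put $\bar J=\sum_i\mathbb E_{\mu_i}[j_i]$, and let $\mathcal E$ be the event
$$|J-\bar J|\le n^{2/3},\qquad\bar J\ge\frac{nE}{2\rho},\qquad\sum_i\operatorname{osc}j_i\ge\frac{n\lambda R}{2\rho}.$$
We show that
$$\mathbb Q[\{A\le\sqrt n\}\setminus\mathcal E]\to0.\tag{22}$$
The first condition holds with probability tending to one, because $J-\bar J$ is a martingale with bounded increments.

For the second, $e^{\Phi-\rho J}$ is a likelihood ratio of mean one under $\mathbb Q$, so $\rho J\ge\Phi-O_P(1)$. By (19), (21), and the law of large numbers, $\Phi\ge nE-o_P(n)$.

For the third, Jensen's inequality in (10) gives $\mathbb E_Q[\varphi_i]\ge E+\lambda R+\mathrm D(Q\|P_Y)$. On $\{A\le\sqrt n\}$, (19) then gives
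$$\rho\sum_i\operatorname{osc}j_i\ge\sum_i\big(\mathbb E_Q[\varphi_i]-\varphi_i(Y_i)\big)\ge n\lambda R-o_P(n).$$

*Step 3: the guesser's loss.* Fix $m$, a guess $\hat x^n$, and an integer $t$. Put $Z=e^{J_\sigma}\prod_ik_{s_\sigma}(X_i,\hat x_i)$. By (7) and successive conditioning, the measure $Z\,\mathbb Q[\,\cdot\,|M=m]$ has mass at most one. Success implies $Z\ge e^{J_\sigma}$, so
$$\mathbb Q\big[\hat x^n\text{ succeeds},\ \lfloor J_\sigma\rfloor=t\,\big|\,M=m\big]\le e^{-t}.\tag{23}$$
We claim that, moreover,
$$\mathbb Q\big[\hat x^n\text{ succeeds},\ \lfloor J_\sigma\rfloor=t,\ \mathcal E\,\big|\,M=m\big]\le Ce^{-t}n^{-(1+\beta)/2}.\tag{24}$$

Only the lossy case needs proof. Put
$$S=\sum_id(X_i,\hat x_i)-nD,\qquad\bar S=\sum_i\mathbb E_{\mu_i}[d(X,\hat x_i)]-nD.$$
Jensen's inequality in (7) gives $s\bar S\ge\bar J$. Consider any $w^n$ compatible with $\mathcal E\cap\{S\le0\}$. For a unit vector $(\theta_1,\theta_2)$, let
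$$\Omega=\sum_i\operatorname{osc}\big(\theta_1d(\cdot,\hat x_i)+\theta_2j_i\big).$$
Evaluating at an $x^n$ that realizes the event gives
$$\Omega\ge|\theta_1(S-\bar S)+\theta_2(J-\bar J)|\ge c|\theta_1|n-n^{2/3}.$$
The third condition in $\mathcal E$ gives $\Omega\ge c|\theta_2|n-C|\theta_1|n$. Together these imply $\Omega\ge cn$ for all unit vectors. By (18), the same holds with $j_i^\sigma$ in place of $j_i$.

Under $Z\,\mathbb Q[\,\cdot\,|M=m]$, the $X_i$ are still independent given $W^n$, with PMFs bounded below. By Lemma 4 in dimension two, the event
$$\mathcal E\cap\{-l-1<S\le-l,\ \lfloor J_\sigma\rfloor=t\}$$
has mass at most $C/n$ for each integer $l\ge0$. On this event $Z\ge e^{t+s_\sigma l}$. Since $s_\sigma\ge c$, summing over $l$ proves (24).

Now let $a=\partial E^\circ/\partial\rho$ and $r_t=1+|t-na|/\sqrt n$, so that $\sum_tr_t^{-2}\le C\sqrt n$. Sum (24) over the guesses in positions up to $e^{t-\gamma}n^{\beta/2}r_t^{-2}$, and then over $t$. The total is at most $Ce^{-\gamma}$. Thus on $\mathcal E$, for each $\sigma$,
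$$\log G\ge J_\sigma+\frac\beta2\log n-2\log\Big(1+\frac{|J_\sigma-na|}{\sqrt n}\Big)-O_P(1).\tag{25}$$
Using (23) instead, together with $|J|\le Cn$, we obtain on the whole space
$$B\ge-C\log n-O_P(1).\tag{26}$$

*Step 4: the location of $J$.* By (18), $\xi_i=\rho_\sigma j_i^\sigma-\rho j_i$ is $O(n^{-1/2})$. By (17),
$$(\varphi_i^\sigma-\varphi_i)(Y_i)=\log\mathbb E_{\mathbb Q}\big[e^{\xi_i(X_i)}\,\big|\,Y^n,W^{i-1},X^{i-1}\big].$$
This differs from the conditional mean of $\xi_i(X_i)$ by $O(1/n)$. The conditional variance is also $O(1/n)$. Hence
$$\rho_\sigma J_\sigma-\rho J=\Phi_\sigma-\Phi+O_P(1).$$
Smoothness gives $n(E_\sigma-E)=\sigma a\sqrt n+O(1)$ and $(\lambda_\sigma-\lambda)\log n\to0$. It also shows that $\sum_i\log(Q_\sigma/Q)(Y_i)$ has bounded mean and variance. So by (19) and (21),
$$\rho_\sigma(J_\sigma-J)+\sigma\frac{J-na}{\sqrt n}\ge-\lambda A-O_P(1).$$
Put $\Delta=\max_\sigma J_\sigma-J\ge0$. Taking $\sigma=1$ and $\sigma=-1$ gives
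$$|J-na|/\sqrt n\le C(A^++\Delta)+O_P(1).\tag{27}$$

*Step 5: conclusion.* On $\mathcal E$, apply (25) with the $\sigma$ that maximizes $J_\sigma$. By (27) and (21),
$$\lambda A+\rho B\ge\lambda A^++\rho\Delta-2\rho\log(1+A^++\Delta)-O_P(1)\ge-O_P(1).$$
On $\{A>\sqrt n\}$ the same conclusion follows from (26). By (22), these two events cover all but a vanishing probability. Thus $\mathbb Q[\lambda A+\rho B\ge-C]\ge1/2$ for some $C$ and all large $n$, and (20) gives the lower bound. ∎

Since $1\le\mathsf M_n<\infty$, adjusting the constants extends (5) to all $n$.

## Appendix A

The following local limit bounds are variants of standard estimates. Their constants depend only on $K$.

**Lemma 4.** *Let $Z_1,\dots,Z_n$ be independent, each taking every value in a finite set with probability at least $1/K$. Let $f_i$ map this set to $\mathbb R^k$, $k\in\{1,2\}$, with $\|f_i\|\le K$. Suppose that $\sum_i\operatorname{osc}(\theta\cdot f_i)\ge n/K$ for every unit vector $\theta$. Then $\sum_if_i(Z_i)$ lies in any given unit cube with probability at most $Cn^{-k/2}$.*

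*Proof.* The variance of $\theta\cdot f_i(Z_i)$ is at least $c\operatorname{osc}(\theta\cdot f_i)^2$. By Cauchy–Schwarz, these variances add up to at least $cn$. The characteristic function $\chi$ of the sum therefore satisfies $|\chi(t)|\le e^{-cn\|t\|^2}$ on a ball $\|t\|\le\tau(K)$. Esseen's inequality [23] bounds the probability of a unit cube by $C_\tau\int_{\|t\|\le\tau}|\chi(t)|\,dt$. ∎

**Lemma 5.** *Let $\pi=\prod_i\pi_i$ and $\nu=\prod_i\nu_i$ have the same finite support, with $|\log(\nu_i/\pi_i)|\le K$ on it. Put $\Lambda=\log(\nu/\pi)$, and assume $\mathbb E_\nu\Lambda\ge n/K$. Let $\Xi$ be a sum of vector-valued functions of single coordinates, each centered under $\nu$, with $\mathbb E_\nu\|\Xi\|^2\le K$. For $n\ge n_0(K)$ and $|t-\mathbb E_\nu\Lambda|\le K\sqrt n$,*
$$\pi\big[\Lambda\ge t,\ \|\Xi\|\le C\big]\ge ce^{-t}/\sqrt n.$$

*Proof.* Work under $\nu$. For $\Lambda_i=\log(\nu_i/\pi_i)$,
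$$1=\mathbb E\,e^{-\Lambda_i}\le e^{-\mathbb E\Lambda_i}(1+C\operatorname{Var}\Lambda_i).$$
So $\operatorname{Var}\Lambda\ge cn$. By the Berry–Esseen theorem, the event $\mathcal A=\{t\le\Lambda\le t+b\}$ has probability at least $c/\sqrt n$ for a large constant $b$.

Split the coordinates into two groups, each carrying at least a third of the variance of $\Lambda$, and write $\Xi=\Xi_1+\Xi_2$ accordingly. Apply Chebyshev's inequality to one group and the Berry–Esseen theorem to the other. This gives
$$\nu[\mathcal A,\ \|\Xi_l\|>r]\le Cr^{-2}/\sqrt n,\qquad l=1,2.$$
For a large constant $r$ we get $\nu[\mathcal A,\ \|\Xi\|\le2r]\ge c/\sqrt n$. Finally, $\pi\ge e^{-t-b}\nu$ on $\mathcal A$. ∎

## Appendix B

*Almost every point is smooth.* Since the alphabet in (4) can be bounded, $\mathcal L$ is definable in the real field with exponentiation. This structure is o-minimal [24]. In such a structure, a definable family of nonempty sets has a definable selection, and a definable function is $C^2$ off a closed set of lower dimension [25]. Apply these facts to $E^\circ$ and its maximizers. By time-sharing in (3), $E$ is convex in $R$, so it is differentiable in $R$ almost everywhere. ∎

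*Proof of Remark 1(a).* Put $\phi(s)=sD+\log(1+(|\mathcal X|-1)e^{-s})$. For Hamming distortion, $e^{-\phi(s)}v_{s,q}$ ranges over the PMFs whose entries are at least $1/(e^s+|\mathcal X|-1)$. Let $s_0$ be the slope at which this bound equals $p_0$. With $\psi$ denoting the function of the exact case,
$$\psi_s(p)=\psi(p)-\rho\phi(s)\qquad\text{for }s\ge s_0.\tag{28}$$
We have $\phi''>0$, and the assumption on $D$ says that the minimizer $s'$ of $\phi$ exceeds $s_0$.

We next show that $\psi_s(p)\le\psi_{s_0}(p)$ for $0<s<s_0$. Take $q$ and $\mu$ as in Lemma 1(b), and write $v=v_{s,q}$ and $T=T_{s,q}$. If $x$ minimizes $v$, then $T(x|y)\ge P(x|y)$, so $\mu(x)\ge p_0$. This covers all letters with $q(x)=0$. By (7), the other letters maximize $\mu/v$, so they too satisfy $\mu(x)\ge p_0$.

The concave function $r(t)=\min_{\tilde q}\mathbb E_\mu[j_{t,\tilde q}]$ therefore equals $H(\mu)-\phi(t)$ for $t\ge s_0$. It increases just to the right of $s_0$, so $r(s)\le r(s_0)$. Hence
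$$\psi_s(p)=\rho r(s)-\mathrm D(pT\|pP_{X|Y})\le\rho r(s_0)-\mathrm D(pT\|pP_{X|Y})\le\psi_{s_0}(p),$$
where the last step is Jensen's inequality.

Together with (28), this shows that every $\Psi_{Q,V}$ peaks at $s'$, with uniform quadratic decay on $[0,\bar s]$. Carathéodory's theorem, applied at $s'$, gives a minimizing $V$ with $|\mathcal U|\le|\mathcal Y|+1$. ∎

*Proof of Remark 1(b).* In this proof the constants are independent of $\rho\le1$ and locally uniform in $(R,D)$. We shall take $\kappa\le\rho$. Then $g(Q)\ge E-\kappa$ implies $\mathrm D(Q\|P_Y)\le C\rho$.

For a feasible $V$ and any $(q_u)$, put $f(s)=\mathbb E_{QV}[\varphi_{s,q_U}(Y)]$. By the hypothesis and compactness, for small $\rho$ the reconstruction $\hat X\sim q_U$ has expected distortion at least $D+c$ under $QVP_{X|Y}$. Jensen's inequality and a Taylor expansion of $j_{s,q}$ at zero give $f(s)\ge\rho(cs-Cs^2)$. So $\min_{V,q}f(s)$ has a maximum of at least $c\rho$, at some $s'\in(0,\bar s)$.

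At each $s$, this minimum is attained with $|\mathcal U|\le|\mathcal Y|+1$. Danskin's theorem gives a minimizer at $s'$ with $f'(s')\le0$ and one with $f'(s')\ge0$. Time-sharing them gives a minimizer $(V,q)$ with $f'(s')=0$ and $|\mathcal U|\le2|\mathcal Y|+2$.

Put $\omega=\sum_{u,x}Q_U(u)\operatorname{Var}_{q_u}d(x,\hat X)$. We have
$$\partial_s^2\varphi=\rho^2\operatorname{Var}_T(\partial_sj)+\rho\,\mathbb E_T[\partial_s^2j],$$
and $-\partial_s^2j_{s,q}(x)$ is within constant factors of $\operatorname{Var}_qd(x,\hat X)$. Thus
$$-C\rho\omega\le f''\le C\rho^2-c\rho\omega\qquad\text{on }[0,\bar s].$$
Since $f(0)=0$, $f'(s')=0$, and $f(s')\ge c\rho$, the lower bound forces $\omega\ge c$. For small $\rho$, the upper bound then gives $f''\le-c\rho$. Therefore
$$\Psi_{Q,V}(s)\le f(s)\le\Psi_{Q,V}(s')-c\rho(s-s')^2.$$
Because $V$ also minimizes $\Psi(s')$ among feasible channels, it attains the infimum in (3). This is (N). ∎
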